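# Viscosity Projection Algorithms for Pseudocontractive Mappings in the Unstable Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity projection algorithm for a Lipschitz pseudocontraction with relatively compact range on a bounded closed convex subset of a Hilbert space. The steps vanish, have bounded variation and are not square summable, and the viscosity weight is asymptotically $\lambda$ times the squared step. We show that, in a rotating frame, the iterates follow an explicit projected differential equation. For a constant viscosity term and a single unstable plane of rotation, we locate the threshold for convergence and, for all but countably many $\lambda$, prove that the weighted averages converge and describe their limit. The minimum-norm algorithm can in this way select the fixed point of maximum norm. For suitable pseudocontractions and nonconstant contractions, any Lipschitz flow on a sphere, sufficiently slowed, occurs as the motion along the fixed point set, and the averages can diverge.

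## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T$ on $C$ is called

(i) *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$ on $C$, and a *contraction* if this holds with $L<1$;

(ii) *pseudocontractive* if $A=I-T$ is monotone, that is, $\langle Ax-Ay,x-y\rangle\ge0$ on $C$.

Chidume and Mutangadura [1] showed that Mann's iteration can fail for a Lipschitz pseudocontraction of a disc, because explicit steps along a rotation spiral outwards. Following Bruck [2] and Chidume and Zegeye [3], one can suppress this effect with a vanishing regularization. Pan, Kang and Kwun [4] used a contraction $\varrho:C\to H$ and the scheme

$$x_{n+1}=\operatorname{proj}_C\big[\xi_n\varrho(x_n)+(1-\xi_n-\eta_n)x_n+\eta_nTx_n\big],\tag{1}$$

where $\xi_n,\eta_n\in[0,1]$. Their result reads as follows.

**Theorem 1** (see [4]). *Let $T:C\to C$ be a Lipschitz pseudocontraction with a fixed point. Assume that $\xi_n\to0$, $\sum\xi_n=\infty$, and*

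$$\frac{\xi_n}{\eta_n}\to0,\qquad\frac{\eta_n^2}{\xi_n}\to0,\qquad\frac{\xi_n\eta_{n-1}-\xi_{n-1}\eta_n}{\xi_n^2\eta_{n-1}}\to0 .$$

*Then $\{x_n\}$ converges strongly to the fixed point of $\operatorname{proj}_{\operatorname{Fix}(T)}\varrho$. For $\varrho=0$, the limit is the minimum-norm fixed point of $T$.*

Recent work concerns the borderline where $\xi_n$ is proportional to $\eta_n^2$. For constant $\varrho$, Surina et al. [5], Cai and Zheng [6], and Chen [7] obtain residuals $O(n^{-1/2})$ with $\eta_n\asymp n^{-1/2}$. They take $\xi_n/\eta_n^2$ to be at least twice the squared Lipschitz constant of $A$, so that the regularization still dominates the spiralling.

We ask what happens when it does not. The iterates may then circle for ever. One might still hope, in view of Bruck's ergodic theorem for square summable steps [8], that their weighted averages converge, and that the viscosity term still determines the limit. *Around which fixed point does (1) turn?* We study this question under the conditions

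(D1) $\eta_n>0$, $\eta_n\to0$ and $\sum\eta_n^2=\infty$;

(D2) $\xi_n/\eta_n^2\to\lambda\in[0,\infty)$;

(D3) $\sum|\eta_{n+1}-\eta_n|<\infty$.

We assume that $C$ is bounded and $T(C)$ is relatively compact. This covers every compact $C$.

Under these assumptions, $T$ determines a compact convex set $K$ on which $I-T$ agrees, after a translation, with a skew-adjoint operator $J$. Theorem 8 shows that the iterates, with the rotation removed, follow an explicit projected equation on $K$. The equation depends on $T$ only through $K$ and $J$. It has two contrasting consequences.

For constant $\varrho\equiv u$, the equation is a gradient flow. Suppose that exactly one plane of rotation is unstable, in the sense of (19) below. Then, for all but countably many $\lambda$, the iterates approach a circle, possibly of radius zero. Their averages converge to the point nearest to $u$ among the centres of all rotating discs of that radius (Theorem 12). For every $\lambda>0$ there is an example in $\mathbb R^3$ in which the minimum-norm algorithm selects the *maximum*-norm fixed point (Corollary 13).

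For general $\varrho$, every Lipschitz flow on a sphere, sufficiently slowed, occurs as the motion of the centre of rotation, and the averages can diverge (Theorem 9). Both examples hold for an open set of starting points, once finitely many parameters are discarded. For nonexpansive mappings, by contrast, Suzuki [9] reduced the convergence of viscosity methods to the case of constant $\varrho$.

The structure of $K$ is essentially due to Dafermos and Slemrod [10]. We identify the limit equation by an inequality of the type used by Bénilan [11] for integral solutions, and the Lyapunov argument follows Benaïm [12]. Related phenomena in other settings are the outward drift of learning in zero-sum games [13] and the drift caused by unstable gradient steps [14].

## 2. Preliminaries

For a nonempty closed convex set $K$, the metric projection $\operatorname{proj}_K$ is nonexpansive. The normal cone at $y\in K$ is
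$$N_K(y)=\{\nu:\langle\nu,z-y\rangle\le0\text{ for all }z\in K\}.$$
If a curve $y(\cdot)$ in $K$ has a two-sided derivative at $s$, then

$$\langle\nu,\dot y(s)\rangle=0\qquad\text{for all }\nu\in N_K(y(s)).\tag{2}$$

We use two time scales:

(i) $t_n=\sum_{k<n}\eta_k$ is the fast time;

(ii) $\tau_n=\sum_{k<n}\eta_k^2$ is the slow time.

Under (D1), both tend to infinity and $\tau_n/t_n\to0$.

**Lemma 2** (see [15]). *A nonexpansive mapping of a compact metric space onto itself is an isometry.*

**Lemma 3** (see [16, Chapter III]). *Let $K\subset H$ be nonempty, closed and convex, and let $G:K\to H$ be $\ell$-Lipschitz. For each $y_0\in K$ there is exactly one locally Lipschitz curve $y(s)=\Phi_sy_0$ in $K$, $s\ge0$, with $y(0)=y_0$ and*
$$\dot y\in G(y)-N_K(y)\quad\text{almost everywhere}.$$
*Each $\Phi_s$ is $e^{\ell s}$-Lipschitz.*

**Lemma 4.** *Assume (D1) and (D3). Let $\Gamma$ be a compact abelian group with Haar probability $dg$, and let $U:\mathbb R\to\Gamma$ be a continuous homomorphism with dense range. If $0\le a<b$ and $\psi$ is continuous on $[a,b]\times\Gamma$, then*

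$$\lim_{n\to\infty}\sum_{k:\ a\le\tau_k-\tau_n<b}\eta_k^2\,\psi\big(\tau_k-\tau_n,U(t_k-t_n)\big)=\int_a^b\!\!\int_\Gamma\psi(s,g)\,dg\,ds .$$

*Proof.* The weights have total mass $b-a+o(1)$. By uniform approximation, it suffices to treat the product of a character and the indicator of an interval. The trivial character is immediate. Any other character takes $U(t)$ to $e^{i\nu t}$ with $\nu\ne0$, and

$$\eta_k^2e^{i\nu t_k}=\frac{\eta_k}{i\nu}\big(e^{i\nu t_{k+1}}-e^{i\nu t_k}\big)+O(\eta_k^3).$$

Summation by parts bounds the sum by a constant times $\sup_{k\ge n}\eta_k+\sum_{k\ge n}|\eta_{k+1}-\eta_k|$, which tends to zero. □

## 3. Main Results

From now on, $C$ is bounded and $T:C\to C$ is an $L$-Lipschitz pseudocontraction with relatively compact range. The set $C_0=\overline{\operatorname{conv}}\,T(C)$ is compact and $T$-invariant, so $T$ has a fixed point by Schauder's theorem. Since (1) commutes with translations, we place the origin at a fixed point.

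Picard iteration for
$$x(t)=e^{-t}x(0)+\int_0^te^{s-t}Tx(s)\,ds$$
shows that $\dot x=-Ax$ generates a semigroup $S(t)$ on $C$ which preserves $C_0$. By monotonicity, each $S(t)$ is nonexpansive.

**Proposition 5.** *There is a unique nonempty compact set $K\subset C$ such that $S(t)K=K$ for all $t\geq 0$ and*

$$\lim_{t\to\infty}\ \sup_{x\in C}\operatorname{dist}(S(t)x,K)=0.\tag{3}$$

*It has the following properties.*

(i) *$K$ is convex, and $A=J$ on $K$ for a bounded skew-adjoint operator $J$ which vanishes on $K^\perp$.*

(ii) *The operators $U(t)=e^{-tJ}$ preserve $K$. Their strong closure $\Gamma$ is a compact abelian group, and it also preserves $K$.*

(iii) *If $\Pi$ is the orthogonal projection onto $\ker J$, then $\operatorname{Fix}(T)=K\cap\ker J=\Pi K$.*

*Proof.* Let $K=\bigcap_{t\ge0}S(t)C_0$. The sets in this intersection are compact and decreasing. Hence $S(t)K=K$, and $K$ attracts $C_0$ uniformly. The integral equation gives $\operatorname{dist}(S(t)x,C_0)\le e^{-t}\operatorname{diam}C$, and (3) follows by nonexpansiveness. Two compact sets with these two properties attract each other and so coincide. Clearly $\operatorname{Fix}(T)\subset K$.

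By Lemma 2, each $S(t)|_K$ belongs to the compact group of isometries of $K$. Thus $S(s_j)\to I$ on $K$ for some $s_j\to\infty$. Let $w$ lie on the segment joining $y,z\in K$. A cluster point $w'$ of $S(s_j)w$ belongs to $K$ and satisfies
$$\|w'-y\|\le\|w-y\|,\qquad\|w'-z\|\le\|w-z\|.$$
This forces $w'=w$, so $K$ is convex.

An isometry of $K$ which fixes $0$ preserves inner products. It therefore extends to an orthogonal operator on $\overline{\operatorname{span}}\,K$, which we extend by the identity on $K^\perp$. Uniform convergence on $K$ corresponds to strong convergence of these extensions. In this way the maps $S(t)|_K$ generate a group $U(t)$ with compact abelian closure.

On $\operatorname{span}K$, define $Jx=\lim_{t\downarrow0}(x-U(t)x)/t$. This operator is linear and equals $A$ on $K$. Since $\operatorname{span}K=\bigcup_{r>0}r(K-K)$, its norm is at most $1+L$. Extend it by continuity, and by zero on $K^\perp$. Then $U(t)=e^{-tJ}$, and $J$ is skew-adjoint because $U(t)$ is orthogonal.

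Finally, $\Pi=\int_\Gamma g\,dg$. Convexity gives $\Pi K\subset K$, and (iii) follows. □

We call $K$ the *core* of $T$ and $J$ its *rotation*. The next proposition supplies our examples.

**Proposition 6.** *Let $H$ be finite dimensional and $J\ne0$ skew-adjoint. Let $K\ni0$ be a compact convex set which spans $H$ and is invariant under every $e^{tJ}$. Then some Lipschitz pseudocontraction of a closed ball into itself has core $K$ and rotation $J$.*

*Proof.* Take a ball $B\supset K$ with centre $0$ and radius $b$. Let $\chi(r)$ be $1-\ln(r/2b)/(4\|J\|)$, truncated to $[0,1]$, and put

$$Tx=\tfrac12(\operatorname{proj}_Kx+\operatorname{proj}_Bx)-\chi(\|x\|)Jx.$$

This mapping is bounded and Lipschitz on $H$, so it maps a large ball $C$ into itself.

The mapping $\frac12(I-\operatorname{proj}_B)+\chi J$ is smooth off three spheres. Its derivative has a nonnegative quadratic form for $\|x\|<2b$, where $\chi=1$. For $\|x\|>2b$, the form is at least
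$$\tfrac12\big(1-b/\|x\|\big)-\|x\|\,|\chi'(\|x\|)|\,\|J\|\ge0$$
on unit vectors. Integration along segments shows that this mapping is monotone. Adding $\frac12(I-\operatorname{proj}_K)$ shows that $I-T$ is monotone.

On $K$ we have $A=J$, so $S(t)K=K$. The vector $x-\operatorname{proj}_Kx$ is the gradient of $\frac12\operatorname{dist}(x,K)^2$. It is orthogonal to $Jx$ by the invariance of $K$, and its inner product with $x$ is nonnegative because $0\in K$. Hence $\operatorname{dist}(S(t)x,K)\le e^{-t/2}\operatorname{dist}(x,K)$, and $K$ is the core. □

**Algorithm 7.** Let $\varrho:C\to H$ be a contraction. Given an initial index $n\ge0$ and a point $x_n\in C$, define

$$x_{k+1}=\operatorname{proj}_C\big[x_k-\eta_kAx_k+\xi_k(\varrho(x_k)-x_k)\big],\qquad k\ge n.\tag{4}$$

This is (1) with the first $n$ pairs of parameters discarded. We call $\{x_k\}_{k\ge n}$ a *run*. Its *averages* are
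$$\bar x_m=\frac1{t_m-t_n}\sum_{k=n}^{m-1}\eta_kx_k .$$

Let $\Phi$ be the semiflow on $K$ which Lemma 3 associates with

$$\dot y\in G(y)-N_K(y),\qquad G(y)=\frac12J^*Jy+\lambda\Big(\int_\Gamma g^{-1}\varrho(gy)\,dg-y\Big).\tag{5}$$

The first term of $G$ is the outward error of an explicit step. The behaviour of $T$ outside $K$ survives only as the normal cone.

**Theorem 8.** *Let $C$ be bounded, let $T:C\to C$ be a Lipschitz pseudocontraction with relatively compact range, and assume (D1)–(D3).*

(i) *Every run satisfies $\operatorname{dist}(x_m,K)\to0$ and $\bar x_m-\Pi\bar x_m\to0$.*

(ii) *For all $\varepsilon,\sigma>0$ there are $\delta>0$ and $N$ with the following property. If a run has initial index $n\ge N$ and $\operatorname{dist}(x_n,K)\le\delta$, then*

$$\big\|x_m-U(t_m-t_k)\,\Phi_{\tau_m-\tau_k}(\operatorname{proj}_Kx_k)\big\|\le\varepsilon\tag{6}$$

*whenever $m\ge k\ge n$ and $\tau_m-\tau_k\le\sigma$.*

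By (i), a sufficiently late tail of every run satisfies (6). The case $k=m$ of (6) says that $\operatorname{dist}(x_m,K)\le\varepsilon$.

*Proof.* The constants below do not depend on the run.

*Step 1: attraction to the core.* Since $x_k-\eta_kAx_k\in C$ and $\xi_k=O(\eta_k^2)$, we have

$$x_{k+1}=x_k-\eta_kAx_k+O(\eta_k^2)=S(\eta_k)x_k+O(\eta_k^2).\tag{7}$$

Put $\eta_k^*=\sup_{j\ge k}\eta_j$. Nonexpansiveness gives a constant $M$ such that
$$\|x_m-S(t_m-t_k)x_k\|\le M(t_m-t_k)\eta_k^*.$$
Fix $t>0$, and let $\alpha(t)=\sup\{\operatorname{dist}(S(s)x,K):s\ge t,\ x\in C\}$. If $t_m-t_n\le t$, then
$$\operatorname{dist}(x_m,K)\le\operatorname{dist}(x_n,K)+Mt\eta_n^*.$$
Otherwise choose $k\ge n$ with $t\le t_m-t_k\le t+1$, and obtain
$$\operatorname{dist}(x_m,K)\le\alpha(t)+M(t+1)\eta_k^*.$$
By (3), $\alpha(t)\to0$. It follows that $\operatorname{dist}(x_m,K)\to0$ for each run, and that

$$\sup_{m\ge n}\operatorname{dist}(x_m,K)\to0\quad\text{as } n\to\infty\text{ and }\operatorname{dist}(x_n,K)\to0.\tag{8}$$

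Summing (7) gives $\sum_{k=n}^{m-1}\eta_kAx_k=O(1+\tau_m)=o(t_m)$. Also $Ax_k-Jx_k\to0$, because $A=J$ on $K$. Thus $J\bar x_m\to0$. The averages approach the compact convex set $K$, and all their cluster points lie in $\ker J$. This proves (i).

*Step 2: comparison with rotating points.* Suppose that (ii) fails for some $\varepsilon,\sigma$. By (8), after discarding initial terms, there is a sequence of runs along which
$$n\to\infty,\qquad\sup_{m\ge n}\operatorname{dist}(x_m,K)\to0,$$
and each of which violates (6) with $k=n$. Below, $o(1)$ refers to this sequence of runs and is uniform in $k\ge n$ and $z\in K$.

Put
$$g_k=U(t_k-t_n),\qquad y_k=g_k^{-1}x_k,\qquad\hat y_k=\operatorname{proj}_Ky_k,\qquad\hat x_k=g_k\hat y_k=\operatorname{proj}_Kx_k.$$
For $z\in K$, the points $z_k=g_kz$ lie in $K$ and satisfy
$$z_{k+1}=z_k-\eta_kAz_k-\tfrac12\eta_k^2J^*Jz_k+O(\eta_k^3).$$
Write $e_k=x_k-z_k$. Since $\operatorname{proj}_C$ is nonexpansive and fixes $z_{k+1}$,

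$$\begin{aligned}\|e_{k+1}\|^2\le{}&\|e_k\|^2-2\eta_k\langle Ax_k-Az_k,e_k\rangle+\eta_k^2\|Ax_k-Az_k\|^2\\&+\eta_k^2\langle Jz_k,Je_k\rangle+2\xi_k\langle\varrho(x_k)-x_k,e_k\rangle+O(\eta_k^3).\end{aligned}\tag{9}$$

By monotonicity we may drop the term of order $\eta_k$. In the terms of second order, replacing $x_k$ by $\hat x_k$ costs $o(1)\eta_k^2$. Moreover,
$$\|J(\hat x_k-z_k)\|^2+\langle Jz_k,J(\hat x_k-z_k)\rangle=\langle J^*J\hat x_k,\hat x_k-z_k\rangle .$$
Applying $g_k^{-1}$, which commutes with $J$, we obtain

$$\|y_{k+1}-z\|^2\le\|y_k-z\|^2+2\eta_k^2\langle \widetilde G(\hat y_k,g_k),\hat y_k-z\rangle+o(1)\eta_k^2,\tag{10}$$

where $\widetilde G(y,g)=\frac12J^*Jy+\lambda(g^{-1}\varrho(gy)-y)$.

*Step 3: passage to the limit.* Summing (10) with $z=\hat y_l$ gives
$$\|\hat y_k-\hat y_l\|^2\le o(1)+O(\tau_k-\tau_l)\qquad(k\ge l\geq n).$$
Consider the step functions equal to $\hat y_k$ on $[\tau_k-\tau_n,\tau_{k+1}-\tau_n)$. They take values in the compact set $K$ and are asymptotically equicontinuous. A subsequence therefore converges locally uniformly to a continuous curve $y:[0,\infty)\to K$.

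Sum (10) and apply Lemma 4 to $\psi(s,g)=\langle\widetilde G(y(s),g),y(s)-z\rangle$. For $0\le a<b$ and $z\in K$, this yields

$$\|y(b)-z\|^2\le\|y(a)-z\|^2+2\int_a^b\langle G(y(s)),y(s)-z\rangle\,ds.\tag{11}$$

Taking $z=y(a)$ and maximizing over the right endpoint gives
$$\max_{[a,b]}\|y-y(a)\|\le2(b-a)\sup_K\|G\|.$$
So $y$ is Lipschitz, and hence differentiable almost everywhere. At each point of differentiability, (11) gives $\langle G(y)-\dot y,z-y\rangle\le0$ for all $z\in K$. Thus $y$ solves (5), and $y(s)=\Phi_sy(0)$ by Lemma 3.

Since $\hat y_n\to y(0)$, it follows that $\|y_m-\Phi_{\tau_m-\tau_n}\hat y_n\|\to0$ uniformly for $\tau_m-\tau_n\le\sigma$. This contradicts the choice of the runs. □

We call $\Pi x_m$ the *centre* of $x_m$. By Theorem 8(i), the centres approach $\operatorname{Fix}(T)$ and determine the limiting behaviour of the averages. We show next that they can follow any prescribed flow on a sphere.

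**Theorem 9.** *Assume (D1)–(D3) with $\lambda>0$, and let $d\ge2$. There are a closed ball $C$ in $H=\mathbb R^d\times\mathbb R^{2d+2}$ and a Lipschitz pseudocontraction $T:C\to C$, whose fixed point set is the unit ball of $\mathbb R^d\times\{0\}$, with the following property.*

*Let $f$ be any contraction of $\mathbb R^d$ which is tangent to the unit sphere. Let $\Psi$ be the flow of $\dot p=\frac\lambda2f(p)$ on that sphere, and put $\varrho(p,v)=(f(p),0)$. Then there are $N$ and a nonempty open set $O\subset C$ such that every run starting in $O$ at an index $n\ge N$ satisfies $\|\Pi x_k\|\to1$ and, for every $\sigma>0$,*

$$\lim_{k\to\infty}\ \sup_{0\le\tau_m-\tau_k\le\sigma}\Big\|\Pi x_m-\Psi_{\tau_m-\tau_k}\Big(\frac{\Pi x_k}{\|\Pi x_k\|}\Big)\Big\|=0.\tag{12}$$

*If $d=2$, $f$ is one half of a quarter turn, and $\eta_k=(k+1)^{-1/2}$, then the cluster points of the averages of each such run form a circle of radius $(1+\lambda^2/4)^{-1/2}$.*

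By Kirszbraun's theorem, every Lipschitz tangent field on the sphere, multiplied by a small constant, is the restriction of such an $f$.

*Proof.* Identify $\mathbb R^{2d+2}$ with $\mathbb C^{d+1}$, and set

$$\Sigma=\big\{(q,e^{i\theta}(q,1)):q\in\mathbb R^d,\ \|q\|=1,\ \theta\in\mathbb R\big\},\qquad K=\operatorname{conv}\Sigma.$$

The set $\Sigma$ is a compact smooth submanifold. Replacing $\theta$ by $\theta+\pi$ and $q$ by $-q$ shows that $K$ contains $0$ and spans $H$.

*Step 1: geometry of $K$.* By smoothness and compactness there is $B>0$ such that
$$|\langle\nu,z'-z\rangle|\le B\|\nu\|\,\|z'-z\|^2$$
whenever $z,z'\in\Sigma$ and $\nu$ is normal to $\Sigma$ at $z$. Put $c=1/(12B)$.

For two points $z_j=(q_j,v_j)$ and $z_l=(q_l,v_l)$ of $\Sigma$, the triangle inequality gives $\|q_j-q_l\|\le\sqrt2\|v_j-v_l\|$. Hence $\|z_j-z_l\|^2\le3\|v_j-v_l\|^2$. If $y=(p,v)=\sum a_jz_j$ is a convex combination of points of $\Sigma$, then
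$$\sum_ja_j\|z_j-y\|^2=\frac12\sum_{j,l}a_ja_l\|z_j-z_l\|^2\le3(2-\|v\|^2).$$

Let $z=(q,v')$ be a nearest point of $\Sigma$ to $y$, and put $\Delta=\|y-z\|$. The vector $y-z$ is normal to $\Sigma$ at $z$, so
$$\Delta^2=\sum_ja_j\langle y-z,z_j-z\rangle\le B\Delta\big(3(2-\|v\|^2)+\Delta^2\big).$$
For $\Delta\le c$ this implies $2-\|v\|^2\ge2c\Delta$, and therefore

$$\langle v,v-v'\rangle=\tfrac12\big(\|v\|^2-2+\|v-v'\|^2\big)\le-\tfrac12c\Delta.\tag{13}$$

*Step 2: the slow equation.* Put $\mu=2+6\lambda/c$, and choose $\omega>0$ with $\omega^2/2=\lambda+\mu$. Let $J(p,v)=(0,i\omega v)$, and take $T$ from Proposition 6. Its fixed point set $\Pi K$ is the stated ball, and
$$G(p,v)=\big(\lambda(f(p)-p),\ \mu v\big).$$
For unit vectors $q$, tangency gives $\langle f(0),q\rangle=\langle f(0)-f(q),q\rangle\le1$. Thus $\|f(0)\|\le1$, and $\|f(p)-p\|\le3$ for $\|p\|\le1$.

Along a solution of (5), at almost every time when $0<\Delta\le c$, (13) gives
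$$\Delta\dot\Delta=\langle\dot y,y-z\rangle\le\langle G(y),y-z\rangle\le\big(3\lambda-\tfrac12\mu c\big)\Delta=-c\Delta.$$
Consequently, if $y\in K$ and $\operatorname{dist}(y,\Sigma)<c$, then

$$\operatorname{dist}(\Phi_sy,\Sigma)\le\max\{0,\operatorname{dist}(y,\Sigma)-cs\}.\tag{14}$$

In particular, $\Sigma$ is invariant. For a solution $y=(p,v)$ in $\Sigma$, (2) shows that $G(y)-\dot y$ is orthogonal to the tangent space of $\Sigma$. This space is spanned by $(0,iv)$ and the vectors $X_w=(w,e^{i\theta}(w,0))$ with $w\perp p$, and $(0,iv)$ is orthogonal to every $X_w$. Now
$$\langle\dot y,X_w\rangle=2\langle\dot p,w\rangle,\qquad\langle G(y),X_w\rangle=\lambda\langle f(p),w\rangle.$$
Hence $\dot p=\frac\lambda2f(p)$ on $\Sigma$.

*Step 3: the iterates.* Apply Theorem 8(ii) with $\varepsilon=c/4$ and $\sigma=2$, and let
$$O=\{x\in C:\operatorname{dist}(x,\Sigma)<\min(\delta,c/4)\}.$$
We show by induction that $\operatorname{dist}(x_m,\Sigma)\le c/2$ for all $m\ge n$. Note that $U(t)$ preserves $\Sigma$ and that $\operatorname{proj}_K$ does not increase the distance to $\Sigma$.

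If $\tau_m-\tau_n\le2$, use (6) with $k=n$ and (14). Otherwise choose $k\ge n$ with $1\le\tau_m-\tau_k\le2$. By the induction hypothesis and (14), $\Phi_{\tau_m-\tau_k}(\operatorname{proj}_Kx_k)\in\Sigma$. So $\operatorname{dist}(x_m,\Sigma)$ is at most the error in (6), which completes the induction.

That error tends to zero along the run, so $\operatorname{dist}(x_m,\Sigma)\to0$. Since $\Pi U(t)=\Pi$, (12) follows from (6), Step 2 and the Lipschitz continuity of $\Phi_s$.

For the last assertion, identify $\mathbb R^2$ with $\mathbb C$, so that $f(p)=ip/2$, and put $\nu=\lambda/4$. For fixed $\varepsilon>0$, (12) gives
$$\Pi x_k=(k/m)^{i\nu}\,\Pi x_m+o(1)\qquad\text{uniformly for }\varepsilon m\le k\le m.$$
The indices $k<\varepsilon m$ carry weight $\sqrt\varepsilon+o(1)$ in $\bar x_m$. By Theorem 8(i),
$$\bar x_m=\Pi x_m\int_0^1\frac{s^{i\nu}}{2\sqrt s}\,ds+o(1)=\frac{\Pi x_m}{1+2i\nu}+o(1).$$
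By (12), the cluster points of $\Pi x_m$ fill the unit circle. □

We now turn to a constant viscosity term.

**Algorithm 10.** Let $u\in H$. Given $n\ge0$ and $x_n\in C$, define

$$x_{k+1}=\operatorname{proj}_C\big[\xi_ku+(1-\xi_k-\eta_k)x_k+\eta_kTx_k\big],\qquad k\ge n.\tag{15}$$

In this case $G=\nabla Q$, where

$$Q(y)=\tfrac14\|Jy\|^2-\tfrac\lambda2\|y-\Pi u\|^2.\tag{16}$$

The function $Q$ is invariant under $\Gamma$. Call $y\in K$ *critical* if $\nabla Q(y)\in N_K(y)$, and then call $Q(y)$ a *critical value*. By (2), solutions of (5) satisfy $\frac d{ds}Q(y)=\|\dot y\|^2$. Thus

$$Q(\Phi_sy)\text{ is nondecreasing in }s,\quad\text{and}\quad Q(\Phi_1y)=Q(y)\text{ only if }y\text{ is critical}.\tag{17}$$

**Proposition 11.** *Consider Algorithm 10 under the assumptions of Theorem 8.*

(i) *If $a$ is not a critical value and $\varepsilon>0$, there are $\delta>0$ and $N$ such that the conditions $n\ge N$, $\operatorname{dist}(x_n,K)\le\delta$ and $Q(x_n)\ge a$ imply $Q(x_m)\ge a-\varepsilon$ for all $m\ge n$.*

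(ii) *If the set of critical values has empty interior, then $Q(x_m)$ converges along every run, and all cluster points of the run are critical.*

*Proof.* (i) There is $c\in(0,\varepsilon]$ such that

$$y\in K,\quad Q(y)\ge a-2c\quad\Longrightarrow\quad Q(\Phi_1y)\ge a.\tag{18}$$

Otherwise compactness would give $y$ with $Q(y)\ge a\ge Q(\Phi_1y)$, and $a$ would be a critical value by (17).

Choose $\delta$ and $N$ so that the error in (6), with $\sigma=2$, changes $Q$ by at most $c/2$. If $\tau_m-\tau_n\le2$, then (17) gives $Q(x_m)\ge a-c$. For later $m$, choose $k\ge n$ with $1\le\tau_m-\tau_k\le2$. By induction $Q(x_k)\ge a-c$, so $Q(\operatorname{proj}_Kx_k)\ge a-2c$. Then (6), (17) and (18) give $Q(x_m)\ge a-c/2$, which completes the induction.

(ii) Applying (i) to tails of the run gives $\liminf Q(x_m)\ge a$ for every noncritical $a<\limsup Q(x_m)$. Hence $Q(x_m)$ converges. If $x_{k_j}\to y$, apply (6) with $k=k_j$ and $\tau_{m_j}-\tau_{k_j}\to1$. This gives $Q(\Phi_1y)=Q(y)$, so $y$ is critical. □

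We can describe the limit explicitly when only one plane of rotation is unstable. By this we mean that there is a $J$-invariant plane $V$ and there are numbers $\omega>\omega'\ge0$ with

$$\|Jv\|=\omega\|v\|\ \ (v\in V),\qquad\|Jw\|\le\omega'\|w\|\ \ (w\in V^\perp),\qquad\omega'^2<2\lambda<\omega^2.\tag{19}$$

In $\mathbb R^3$, this holds whenever $0<2\lambda<\|J\|^2$. In finite dimensions, it holds for $2\lambda$ just below $\|J\|^2$ whenever the largest eigenvalue of $J^*J$ is positive and has multiplicity two.

Let $P$ be the orthogonal projection onto $V$. Put $\mu=\omega^2/2-\lambda$ and $R=\max_{y\in K}\|Py\|$. Then $R>0$, because $V=JV\subset\overline{\operatorname{span}}\,K$. For $0\le r\le R$, define

$$F_r=\{p\in\operatorname{Fix}(T):p+v\in K\text{ for all }v\in V\text{ with }\|v\|\le r\},$$
$$p_r=\operatorname{proj}_{F_r}u,\qquad h(r)=\tfrac12\|p_r-\Pi u\|^2.$$

Thus $F_r$ consists of the centres of the rotating discs of radius $r$ parallel to $V$, and $p_0=\operatorname{proj}_{\operatorname{Fix}(T)}u$. We show below that $F_r$ is nonempty, compact and convex, and that $h$ is convex and nondecreasing. Writing $h'_-$ for the left derivative, put
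$$\beta=\inf_{0<r\le R}\frac{h'_-(r)}r\in[0,\infty].$$

**Theorem 12.** *Consider Algorithm 10 under the assumptions of Theorem 8 and (19).*

(i) *Suppose there is no open interval on which $h''\equiv\mu/\lambda$. For given $T$ and $u$, this excludes at most countably many $\lambda$. Then for every run there is $r\in[0,R]$ such that*

$$\lambda\big(h(s)-h(r)\big)\ge\mu r(s-r)\qquad(0\le s\le R),\tag{20}$$

*the iterates approach the circle $\{p_r+v:v\in V,\ \|v\|=r\}$, and*
$$\|x_m-Tx_m\|\to\omega r,\qquad\bar x_m\to p_r.$$

(ii) *If $2\lambda(1+\beta)>\omega^2$, every run converges strongly to $\operatorname{proj}_{\operatorname{Fix}(T)}u$.*

(iii) *If $2\lambda(1+\beta)<\omega^2$, there are $N$ and a nonempty relatively open set $O\subset C$ such that $\liminf\|x_m-Tx_m\|>0$ for every run starting in $O$ at an index $n\ge N$.*

*Proof.* *Step 1: reduction to the radius.* Write $y=p+v+w$, where $p=\Pi y$ and $v=Py$. The operator $U(2\pi/\omega)$ fixes $\ker J\oplus V$.

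It fixes no nonzero vector $w$ orthogonal to this subspace. Indeed, $U(t)w$ would be periodic with mean zero, and Wirtinger's inequality would give $\|Jw\|\ge\omega\|w\|$, contrary to (19). By the mean ergodic theorem and convexity, $y\in K$ therefore implies $p+v\in K$. Rotating $v$, we find that $p\in F_{\|v\|}$.

In particular, $F_R\ne\emptyset$. For any unit vector $e\in V$,
$$\{(p,r):p\in F_r\}=\{(p,r):p\in\ker J,\ r\ge0,\ p+re\in K\}.$$
This set is compact and convex, and the sets $F_r$ decrease with $r$. Since $p_r=\operatorname{proj}_{F_r}\Pi u$, the function $h$ is convex, nondecreasing and lower semicontinuous. It is therefore continuous on $[0,R]$.

Put $\phi(r)=\frac\mu2r^2-\lambda h(r)$. By (16) and (19),

$$Q(y)\le\phi(\|Py\|)\quad(y\in K),\qquad Q(p_r+re)=\phi(r).\tag{21}$$

*Step 2: critical points.* Let $y=p+re+w$ be critical, where $e\in V$ is a unit vector and $r=\|Py\|$. Then
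$$\nabla Q(y)=\lambda(\Pi u-p)+\mu re+\big(\tfrac12J^*J-\lambda I\big)w.$$
Testing $\langle\nabla Q(y),z-y\rangle\le0$ with $z=p+re$ gives $w=0$, because $\omega'^2<2\lambda$. Testing with $z=q+se$, where $q\in F_s$, gives
$$\mu r(s-r)\le\lambda\langle p-\Pi u,q-p\rangle.$$
The choice $s=r$ shows that $p=p_r$. The choice $q=p_s$ then yields (20).

Let $Z$ be the set of solutions $r$ of (20). For $r,s\in Z$, (20) implies
$$|\phi(s)-\phi(r)|\le\tfrac\mu2(s-r)^2.$$
Dividing $[0,R]$ into $j$ equal intervals, we cover $\phi(Z)$ by intervals of total length $O(1/j)$. So the critical values form a null set. By Proposition 11, every cluster point of a run has the form $p_r+re$ with $r\in Z$, and $\phi(r)=\lim Q(x_m)$.

*Step 3: proof of (i) and (ii).* Since $x_{m+1}-x_m\to0$, the cluster points of $\|Px_m\|$ form an interval. If it is not a single point, then $\phi$ is constant on it, and so
$$h''=\frac\mu\lambda=\frac{\omega^2}{2\lambda}-1$$
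in its interior. Open intervals of this kind belonging to different $\lambda$ are disjoint. Hence only countably many $\lambda$ admit one.

For every other $\lambda$, $\|Px_m\|$ has a limit $r\in Z$. The run is relatively compact, so it approaches the stated circle and $\Pi x_m\to p_r$. On that circle $\|Ay\|=\omega r$. Theorem 8(i) gives $\bar x_m\to p_r$, which proves (i).

If $r>0$ belongs to $Z$, then (20) gives $\lambda h'_-(r)\le\mu r$, so $\lambda\beta\le\mu$. The hypothesis of (ii) says that $\lambda\beta>\mu$. In that case $p_0$ is the only possible cluster point, which proves (ii).

*Step 4: proof of (iii).* Here $\lambda\beta<\mu$, so $\phi'_-(r_0)>0$ for some $r_0\in(0,R]$. Choose $0<r_1<r_2<r_0$ and $\varepsilon>0$ such that $\phi<\phi(r_0)-3\varepsilon$ on $[r_1,r_2]$. Choose also a noncritical value $a\in(\phi(r_0)-\varepsilon,\phi(r_0))$.

Let a run start sufficiently close to $p_{r_0}+r_0e$, at a sufficiently large index. By Proposition 11(i) and (8),
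$$Q(\operatorname{proj}_Kx_m)\ge a-2\varepsilon>\phi(r_0)-3\varepsilon\qquad(m\ge n).$$
By (21), the numbers $\|P\operatorname{proj}_Kx_m\|$ avoid $[r_1,r_2]$. They start above $r_2$, and by (7) their increments are smaller than $r_2-r_1$. So they remain above $r_2$. It follows that $\liminf\|Ax_m\|\ge\omega r_2>0$. □

For $u=0$, (15) is the minimum-norm algorithm of [4].

**Corollary 13.** *Assume (D1)–(D3) with $\lambda>0$. There is a Lipschitz pseudocontraction of a closed ball in $\mathbb R^3$ into itself, with fixed point set $[0,1]\times\{(0,0)\}$, for which Algorithm 10 with $u=0$ behaves as follows. Every run either converges to $0$, or has averages converging to the maximum-norm fixed point $(1,0,0)$. The second alternative occurs for all runs starting in a certain nonempty open set at a sufficiently large index.*

*Proof.* In $\mathbb R\times\mathbb C$, apply Proposition 6 to
$$K=\{(p,v):|v|\le p\le1\},\qquad J(p,v)=(0,i\omega v),\qquad\omega^2>4\lambda.$$
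Then (19) holds with $\omega'=0$. We have $R=1$, $F_r=[r,1]\times\{0\}$, $h(r)=r^2/2$ and $\beta=1$. Since $\mu>\lambda$, the only solutions of (20) are $r=0$ and $r=1$, and $h''\ne\mu/\lambda$. Now apply Theorem 12(i) and (iii). □

*Remark 14.* For the same cone with $2\lambda<\omega^2<4\lambda$, Theorem 12(ii) shows that every run converges to $0$, although the plane of rotation is unstable. The threshold therefore depends on the shape of the core as well as on the frequency.

We have not settled the case $2\lambda(1+\beta)=\omega^2$, nor the convergence of the averages for the exceptional $\lambda$ in Theorem 12(i). With several unstable planes, Theorem 8 and Proposition 11 remain valid, but we do not claim that the averages converge.

## References

[1] C. E. Chidume and S. A. Mutangadura, "An example on the Mann iteration method for Lipschitz pseudocontractions," *Proceedings of the American Mathematical Society*, vol. 129, pp. 2359–2363, 2001.

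[2] R. E. Bruck, "A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 48, pp. 114–126, 1974.

[3] C. E. Chidume and H. Zegeye, "Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps," *Proceedings of the American Mathematical Society*, vol. 132, pp. 831–840, 2004.

[4] X. Pan, S. M. Kang, and Y. C. Kwun, "Viscosity projection algorithms for pseudocontractive mappings in Hilbert spaces," *Abstract and Applied Analysis*, vol. 2014, Article ID 791209, 2014.

[5] A. Surina, A. Suggala, G. Tsoukalas, et al., "An improved last-iterate convergence rate for anchored gradient descent ascent," arXiv:2604.03782, 2026.

[6] Y. Cai and W. Zheng, "Last-iterate convergence of anchored gradient descent," arXiv:2604.12235, 2026.

[7] Z. Chen, "A unifying view of anchoring via operator-side Tikhonov regularization," arXiv:2605.30905, 2026.

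[8] R. E. Bruck, "On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 61, pp. 159–164, 1977.

[9] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[10] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *Journal of Functional Analysis*, vol. 13, pp. 97–106, 1973.

[11] P. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications*, Thèse, Orsay, 1972.

[12] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics, vol. 1709, pp. 1–68, Springer, 1999.

[13] J. P. Bailey and G. Piliouras, "Multiplicative weights update in zero-sum games," in *Proceedings of the ACM Conference on Economics and Computation*, 2018.

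[14] A. Damian, E. Nichani, and J. D. Lee, "Self-stabilization: the implicit bias of gradient descent at the edge of stability," in *International Conference on Learning Representations*, 2023.

[15] H. Freudenthal and W. Hurewicz, "Dehnungen, Verkürzungen, Isometrien," *Fundamenta Mathematicae*, vol. 26, pp. 120–122, 1936.

[16] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
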